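# Minimax rate and valid inference for high-dimensional individualized treatment rules in observational data using a sign-corrected de-correlated score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear treatment rules are often learned by minimizing a surrogate loss weighted by the positive and negative parts of doubly robust scores. Liang et al. (2020) state that a coefficient of such a rule admits root-$n$ inference once the product of the propensity and outcome regression errors is $o(n^{-1/2})$. We show that this statement is false in general, and that no other estimator can rescue it under their conditions. We then determine the minimax rate for the coefficient, up to constants, in terms of the sparsity, the nuisance errors and a margin exponent of the scores. A sign-corrected de-correlated score attains this rate and yields normal confidence intervals below the resulting root-$n$ threshold. When each score keeps the sign of its conditional mean, we recover the conclusion of Liang et al. under weaker moment, sparsity and rate conditions.

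**Keywords:** Individualized treatment rule; high-dimensional inference; Neyman orthogonality; margin condition; minimax rate.

## 1 Introduction

A linear individualized treatment rule gives treatment $\mathrm{sgn}(x^\top\beta)$ to a patient with covariates $x\in R^p$. Tests and intervals for its coefficients indicate which characteristics drive the recommendation. In observational studies $p$ may exceed the sample size $n$, and the propensity score and the outcome regression must be learned as well, usually at slow rates.

One family of methods treats the choice of a rule as weighted classification. Zhao et al. (2012) use inverse probability weights. Zhao et al. (2019) use doubly robust scores, and split them into positive and negative parts to keep the loss convex. Bennett and Kallus (2020) study efficiency in fixed dimension when the surrogate model is correctly specified. Liang et al. (2020) combine the loss of Zhao et al. (2019) with the de-correlated score of Ning and Liu (2017) and with cross-fitting (Chernozhukov et al., 2018). Their main results, Theorems 2 and 3, assert asymptotic normality when the sup-norm errors $\epsilon_\pi$ and $\epsilon_Q$ of the two nuisance estimators satisfy $\epsilon_\pi\epsilon_Q=o(n^{-1/2})$, under sparsity of both the rule and a de-correlation vector. Liang et al. (2024) consider non-differentiable surrogates.

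Lower bounds are available for related problems. Cai and Guo (2017) obtain the rate $n^{-1/2}+s\log p/n$ for a coefficient of an $s$-sparse linear model. Balakrishnan et al. (2023) introduce a minimax framework in which nuisance estimators are given and only their errors are known. In that framework, Jin and Syrgkanis (2024) show that the product rate is optimal for average treatment effects. The surrogate loss differs from these targets because it contains the absolute value of a score, which is neither doubly robust nor smooth. In this respect it resembles the $L_1$ norm of a regression function (Lepski et al., 1999). We know of no earlier minimax result for its coefficients with estimated nuisance functions.

In this work, we show that the minimax rate for one coefficient of an $s$-sparse rule is

$$
n^{-1/2}+\frac{s\log p}{n}+\rho,\qquad \rho=\epsilon_\pi\epsilon_Q+(\epsilon_\pi+\epsilon_Q)\epsilon_h+(\epsilon_\pi+\epsilon_Q)^{1+\gamma}. \tag{1}
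$$

Here $\gamma\in[0,\infty]$ measures how rarely the scores fall near zero, and $\epsilon_h$ is the error in two further regressions that involve the sign of the score. The upper bound covers general smooth surrogates. The matching lower bound is for the logistic loss and $\epsilon_h\ge(\epsilon_\pi+\epsilon_Q)^{1+\gamma}$.

The conditions of Liang et al. (2020) correspond to $\gamma=0$ and $\epsilon_h\asymp1$. There $\rho\asymp\epsilon_\pi+\epsilon_Q$, so the nuisance errors add instead of multiplying. Their product rate is the opposite extreme, $\gamma=\infty$ and $\epsilon_h=0$. For every $\gamma>0$ and consistent nuisance estimators, our estimator is asymptotically normal as soon as the last two terms of (1) are $o(n^{-1/2})$. The rate (1) is the same for every sparsity level of the de-correlation vector, including zero. By contrast, a sparse de-correlation vector relaxes the restriction on $s$ in Gaussian linear models (Javanmard and Montanari, 2018).

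## 2 Method

### 2.1 Surrogate loss and failure of the product rate

We observe $n$ independent copies of $(X,A,Y)$, with $X\in R^p$, $p\ge2$, and $A\in\{-1,1\}$. Put $J_a=1\{A=a\}$, $\pi_a=\mathrm{pr}(A=a\mid X)$, $Q_a=E(Y\mid X,A=a)$ and $\mathrm{sgn}(0)=1$. The doubly robust scores are

$$
W_a=Q_a+J_a(Y-Q_a)/\pi_a .
$$

Let $M=|W_1|+|W_{-1}|$ and $G=W_1-W_{-1}$. The weights of Liang et al. (2020) are $\Omega_\pm=(M\pm G)/2\ge0$. For a convex surrogate $\phi$ with even and odd parts $\phi_e$ and $\phi_o$, their loss and target are

$$
l(z)=\Omega_+\phi(z)+\Omega_-\phi(-z)=M\phi_e(z)+G\phi_o(z),\qquad \beta^*=\arg\min_\beta E\,l(X^\top\beta).
$$

We keep this target and study $\beta_1^*$. Write $H=E\{l''(X^\top\beta^*)XX^\top\}$. The de-correlation vector is $w^*=H_{-1,-1}^{-1}H_{-1,1}$. With $e_1$ the first unit vector, $u^*=H^{-1}e_1$ equals $u_1^*(1,-w^{*\top})^\top$. We use the norm $\|v\|=\{E(X^\top v)^2\}^{1/2}$. The labels (C1)–(C5) always refer to the conditions in the arXiv version of Liang et al. (2020).

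**Proposition 1.** *Let $\phi(z)=\log(1+e^{-z})$ and $p=2$, and let $\pi_a=1/2$ be known.*

*(a) There are a fixed law with $\beta_1^*=0$ and nuisance estimators satisfying (C1)–(C5) for which the split-and-pooled score $S$ of Liang et al. (2020) obeys $n^{1/3}S\to3/26$ in probability. Their test rejects this true null hypothesis with probability tending to one.*

*(b) Fix any $\kappa>0$. Consider the laws satisfying (C1)–(C4), with suitable fixed constants, for which $Q_{-1}=1$ and $Q_1$ lies in the unit Hölder ball of order $\kappa$ in one covariate. Every estimator of $\beta_1^*$ has worst-case mean absolute error at least $c\,n^{-2\kappa/(4\kappa+1)}$ over these laws.*

Part (a) contradicts their Theorem 2. Part (b) shows that the root-$n$ rate can be unattainable even in a randomized trial with a very smooth outcome regression.

### 2.2 Sign-corrected weights

Let $\widehat W_a$ be $W_a$ with estimators $\widehat\pi_a,\widehat Q_a$ inserted. The first-order bias of $|\widehat W_a|$ is governed by

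$$
h_a=E(\mathrm{sgn}\,W_a\mid X,A=a),\qquad r_a=E\{(Y-Q_a)\,\mathrm{sgn}\,W_a\mid X,A=a\}.
$$

These can be estimated by regressing $\mathrm{sgn}\,\widehat W_a$ and $(Y-\widehat Q_a)\,\mathrm{sgn}\,\widehat W_a$ on $X$ in arm $a$. Following the principle of adding first-step influence functions (Newey, 1994), we replace $|\widehat W_a|$ by

$$
\widehat M_a=|\widehat W_a|+\Big(1-\frac{J_a}{\widehat\pi_a}\Big)\widehat r_a+(1-\widehat\pi_a)(\mathrm{sgn}\,\widehat Q_a-\widehat h_a)\frac{J_a}{\widehat\pi_a}(Y-\widehat Q_a). \tag{2}
$$

**Lemma 1.** *Regard the estimators as fixed and omit the subscript $a$ from the nuisance functions and scores. With $\alpha=\pi/\widehat\pi-1$ and $d=\widehat Q-Q$, we have $E(\widehat W-W\mid X)=-\alpha d$ and*

$$
\begin{aligned}
E(\widehat M_a-|W|\mid X)={}&\alpha(r-\widehat r)+(1-\pi+\alpha)d(\widehat h-h)-\alpha d\,\mathrm{sgn}\,\widehat Q\\
&+(1-\pi)d(\mathrm{sgn}\,Q-\mathrm{sgn}\,\widehat Q)+E(|\widehat W|-\widehat W\,\mathrm{sgn}\,W\mid X).
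\end{aligned}
$$

The first line contains only products of errors. The second vanishes unless a sign is estimated wrongly. Our corrected loss is

$$
\widehat l(z)=\widehat M\phi_e(z)+\widehat G\phi_o(z),\qquad \widehat M=\widehat M_1+\widehat M_{-1},\quad \widehat G=\widehat W_1-\widehat W_{-1}.
$$

Put $\widehat\psi=\widehat l'(X^\top\beta^*)$, and let $\psi$ be the same expression with the true $\pi_a,Q_a,h_a,r_a$.

We will assume $|X^\top\beta^*|\le\bar c$. We redefine $\phi$ outside $[-\bar c,\bar c]$ by holding $\phi''$ at its endpoint values. This changes neither $\beta^*$ nor $H$.

### 2.3 Initial estimator

The corrected empirical loss need not be convex, but its expectation is. We therefore use stochastic mirror descent. Let $q=2+\log p$ and $\Psi(\theta)=\|\theta\|_q^2/2$. Given a centre $v_0$, a number $\tau>0$, and a map $g_i:R^p\to R^p$ for each of $m$ observations, a *pass* computes

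$$
\theta_1=0,\qquad v_i=v_0+\nabla\Psi(\theta_i),\qquad \theta_{i+1}=\theta_i-\eta g_i(v_i),\qquad \eta=\tau/q. \tag{3}
$$

Algorithm 1 is a version of the multistage method of Juditsky et al. (2020); see also Agarwal et al. (2012). It uses a small constant $\tau_0$ and a large constant $L$.

> **Algorithm 1: Sparse estimation.**
>
> *Input:* maps $g_i$ and a sparsity bound $k\ge1$.
>
> 1. Set $\bar v_0=0$.
> 2. At stage $j=1,2,\ldots$, run a pass with $\tau_j=2^{-j}\tau_0$ on $m_j=\lceil Lkq/\tau_j\rceil$ unused observations. Its centre is $\bar v_{j-1}$ with all but the $k$ entries of largest magnitude set to zero. Let $\bar v_j$ be the average of its $m_j$ iterates.
> 3. When too few observations remain for another stage, return the last $\bar v_j$.

### 2.4 Tests and confidence intervals

Let $s\ge1$ be a bound on $\|\beta^*\|_0$. Divide the sample into $K\ge3$ folds $I_1,\ldots,I_K$, indexed cyclically. The number $K$ is fixed, and for simplicity each fold has size $m=n/K$.

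> **Algorithm 2: Inference on $\beta_1^*$.** Carry out Steps 1–4 for each $k$.
>
> 1. Estimate $\pi_a,Q_a,h_a,r_a$ without using $I_k\cup I_{k+1}$.
> 2. On half of $I_{k+1}$, run Algorithm 1 with $g_i(\beta)=\widehat l_i'(X_i^\top\beta)X_i$ and bound $s$. Call the result $\widehat\beta$, and put $\omega_i=\widehat l_i''(X_i^\top\widehat\beta)$.
> 3. Obtain directions $u_i$, $i\in I_k$, in one of two ways.
>    - *Option 1.* Choose $\tau\in[(q/n)^{1/2},\tau_0]$ and set $\mu=\tau^{-1}(q/n)^{1/2}$. Let $u_i$ be the iterates of one pass over $I_k$ with centre $0$ and $g_i(u)=\omega_iX_iX_i^\top u-e_1+\mu\,\mathrm{sgn}(u)$, the sign being taken coordinatewise.
>    - *Option 2.* Given $s'\ge\|w^*\|_0$, run Algorithm 1 on the other half of $I_{k+1}$ with $g_i(u)=\omega_iX_iX_i^\top u-e_1$ and bound $s'+1$. Let every $u_i$ equal the result $\widehat u$.
> 4. For $i\in I_k$ put $z_i=\widehat l_i'(X_i^\top\widehat\beta)X_i^\top u_i$. Set $\widetilde\beta_1^{(k)}=\widehat\beta_1-m^{-1}\sum_{i\in I_k}z_i$.
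> 5. Pool the folds: $\widetilde\beta_1=K^{-1}\sum_k\widetilde\beta_1^{(k)}$ and $\widehat\sigma^2=n^{-1}\sum_iz_i^2$. Report the interval $\widetilde\beta_1\pm1.96\,n^{-1/2}\widehat\sigma$, and reject $\beta_1^*=0$ if it excludes zero.

Option 1 avoids the sparsity of $w^*$ that is usually assumed for misspecified losses (Ning and Liu, 2017; Liang and Tan, 2025). It draws on two existing ideas. Directions that depend only on earlier observations give martingale noise (Deshpande et al., 2018), and bounded online iterates force the average gradient to be small (Angelopoulos et al., 2025).

## 3 Theoretical properties

Fix constants $B\ge2$, $\bar c>0$ and $\gamma\in[0,\infty]$. By convention, $t^\infty=0$ for $0\le t<1$. The following conditions apply to both arms.

- **(A1)** $\|X\|_\infty\le B$, $|X^\top\beta^*|\le\bar c$, $E(|Y|^3\mid X,A)\le B^3$, $\pi_a\ge1/B$ and $\|\beta^*\|_0\le s$.
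- **(A2)** $\phi$ is convex, and $\phi''$ is positive and Lipschitz on a neighbourhood of $[-\bar c,\bar c]$.
- **(A3)** $v^\top Hv\ge B^{-1}(\|v\|_2^2+\|v\|^2)$ for all $v$.
- **(A4)** $E[\,|X^\top v|\,1\{|W_a|\le t\}]\le Bt^\gamma\|v\|$ for all $v$ and $0<t\le1/B$.
- **(A5)** In every split, $\widehat\pi_a\in[1/B,1]$, $|\widehat Q_a|\le B$, $|\widehat r_a|\le B$, $|\widehat h_a|\le1$, and
$$
\|\widehat\pi_a-\pi_a\|_\infty\le\epsilon_\pi,\qquad \|\widehat Q_a-Q_a\|_\infty\le\epsilon_Q,\qquad \|\widehat h_a-h_a\|_{L_2}+\|\widehat r_a-r_a\|_{L_2}\le\epsilon_h\le2B+2 .
$$

We also need just one of two design conditions.

- **(D1)** $E|X^\top v|^3\le B^3\|v\|^3$ for all $v$.
- **(D2)** $|X_{-1}^\top w^*|\le B$ and $\|w^*\|_0\le s'$.

Conditions (A1), (A2) and (D2) follow from those of Liang et al. (2020), with a third moment replacing their sub-exponential tails. The bound by $\|v\|_2^2$ in (A3) is their (C4). The bound by $\|v\|^2$ is an addition. It follows from (C4) if $E(XX^\top)$ has bounded eigenvalues. It also holds if $E(|Y|\mid X,A)$ is bounded away from zero, because $E(|W_a|\mid X)\ge E(|Y|\mid X,A=a)$.

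Condition (A4) is a margin condition of the kind used for the optimal value by Luedtke and van der Laan (2016). It holds if $\mathrm{pr}(|W_a|\le t\mid X)\le Bt^\gamma$, and it is void for $\gamma=0$. The last part of (A5) always holds with $\widehat h_a=\widehat r_a=0$ and $\epsilon_h=B+1$.

Let $\rho$ be as in (1), and put

$$
\epsilon=\epsilon_\pi+\epsilon_Q,\qquad \varsigma^2=s\log p/n+\rho^2 .
$$

The constants $c,C,\tau_0,L$ depend only on $B,\bar c,\gamma,\phi,K$. Throughout this section $\epsilon$ is below a sufficiently small constant of this kind.

**Theorem 1.** *Under (A1)–(A5), the initial estimator satisfies $E\|\widehat\beta-\beta^*\|^2\le C\varsigma^2$ and $E\|\widehat\beta-\beta^*\|_1^2\le Cs\varsigma^2$.*

**Theorem 2.** *Suppose that (A1)–(A5) hold and $s\log p\le n$.*

*(a) Under (D1), Option 1 gives $E|\widetilde\beta_1-\beta_1^*|\le C(n^{-1/2}+\rho+\varsigma^2/\tau)$.*

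*(b) Under (D2) with $s'\log p\le n$, Option 2 gives $E|\widetilde\beta_1-\beta_1^*|\le C\{n^{-1/2}+\rho+\varsigma^2+\varsigma(s'\log p/n)^{1/2}\}$.*

For the limiting distribution, let $u_\mu$ minimize $u^\top Hu/2-e_1^\top u+\mu\|u\|_1$. The law of the data may change with $n$.

**Theorem 3.** *Suppose that (A1)–(A4) hold with $\gamma>0$, and that (A5) holds with probability tending to one. Let $\epsilon+\epsilon_h\to0$ and $\rho=o(n^{-1/2})$. Assume one of the following.*

*(a) Condition (D1) holds, and Option 1 is used with $\tau\to0$ and $s\log p=o(\tau n^{1/2})$. Put $u^\circ=u_\mu$.*

*(b) Condition (D2) holds, Option 2 is used, and $\{s(s+s')\}^{1/2}\log p=o(n^{1/2})$. Put $u^\circ=u^*$.*

*Then, with $\sigma^2=E(\psi X^\top u^\circ)^2$,*

$$
n^{1/2}(\widetilde\beta_1-\beta_1^*)=-n^{-1/2}\sum_{i=1}^n\psi_iX_i^\top u^\circ+o_p(1),\qquad \widehat\sigma^2=\sigma^2+o_p(1).
$$

*If $\sigma$ is bounded away from zero, then $n^{1/2}(\widetilde\beta_1-\beta_1^*)/\widehat\sigma\to N(0,1)$. This proviso holds whenever the eigenvalues of $E(\psi^2XX^\top)$ are bounded away from zero. In case (a), $u^\circ$ can be replaced by $u^*$ if $\|w^*\|_0\log p=o(\tau^2n)$.*

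A suitable $\tau$ exists in case (a) whenever $s\log p=o(n^{1/2})$.

**Remark 1.** Suppose that $W_a\,\mathrm{sgn}\,Q_a>1/B$; we call such scores *sign-stable*. Then $\gamma=\infty$, $h_a=\mathrm{sgn}\,Q_a$ and $r_a=0$. Taking $\widehat h_a=\mathrm{sgn}\,\widehat Q_a$ and $\widehat r_a=0$ gives $\epsilon_h=0$ and $\rho=\epsilon_\pi\epsilon_Q$, and the correction in (2) vanishes. Theorem 3(b) then gives the root-$n$ normality claimed by Liang et al. (2020), with the sandwich variance that they estimate. Their requirement $(\epsilon_\pi+\epsilon_Q)s\to0$ is removed. Their requirement $\max(s,s')\log p=o(n^{1/2})$ is weakened, and under (D1) nothing is required of $s'$.

**Remark 2.** For a binary outcome with $Q_a$ bounded away from zero, $\gamma=\infty$, $h_a=2Q_a-1$ and $r_a=2Q_a(1-Q_a)$. No further regression is needed, and $\rho\asymp\epsilon_Q(\epsilon_\pi+\epsilon_Q)$. For an outcome with a bounded conditional density and $|Q_a|$ bounded away from zero, $\gamma=1$. It then suffices that all nuisance errors are $o(n^{-1/4})$.

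We finally show that every term of (1) is necessary. For fixed functions $\widehat\chi=(\widehat\pi_a,\widehat Q_a,\widehat h_a,\widehat r_a)_{a=\pm1}$, let $\mathcal P(\widehat\chi)$ consist of the laws satisfying (A1)–(A5), (D1) and $\|w^*\|_0\le s'$. As in Balakrishnan et al. (2023), an estimator $T$ may use both the sample and $\widehat\chi$.

**Theorem 4.** *Let $\phi$ be the logistic loss, $\bar c\ge2$, and $B$ larger than an absolute constant. Let $s\ge2$, $p\ge s^3+2$, $s\log p\le n/\log n$ and $\epsilon_h\ge\epsilon^{1+\gamma}$. Then, for all large $n$ and every $s'\in\{0,\ldots,p-1\}$,*

$$
\sup_{\widehat\chi}\ \inf_T\ \sup_{P\in\mathcal P(\widehat\chi)}E_P|T-\beta_1^*|\ \asymp\ n^{-1/2}+\frac{s\log p}{n}+\epsilon_\pi\epsilon_Q+\epsilon\,\epsilon_h+\epsilon^{1+\gamma}.
$$

*The lower bound also applies to the worst-case expected length of any 95% interval that is valid over $\mathcal P(\widehat\chi)$. Its proof uses only laws with bounded outcomes and $w^*=0$. The first three terms are already necessary for sign-stable scores.*

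The laws in the lower bound satisfy (C1)–(C4). Taking $\gamma=0$ therefore shows that, under the conditions of Liang et al. (2020), no estimator is uniformly root-$n$ consistent once either nuisance error is of larger order than $n^{-1/2}$. Extra assumptions such as those in Theorem 3 are thus unavoidable. For $\gamma>0$, Theorem 3 gives normality when $s\log p/n+\rho=o(n^{-1/2})$, while Theorem 4 excludes the root-$n$ rate unless this sum is $O(n^{-1/2})$.

## 4 Discussion

Splitting a doubly robust score into positive and negative parts makes the loss convex, at the price of the last two terms of $\rho$. An analyst with bounded outcomes can avoid this price by adding a large constant to $Y$. Doing so makes the scores sign-stable and preserves the optimal rule, although it changes $\beta^*$. The correction (2) keeps the original target.

Several questions remain. Our tuning uses a sparsity bound and the constants in the conditions, and we have not studied data-driven choices or finite-sample performance. Theorem 4 leaves out the case $\epsilon_h<\epsilon^{1+\gamma}$, in which the sign regressions are known more accurately than the functions that define them. It also treats the nuisance estimators as black boxes. Further knowledge about the learners can improve rates in partially linear models (Gu, 2026), and it may help here too.

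## Supplementary materials

Sections S1–S4 work conditionally on the nuisance estimators. We write $\Gamma=1+|Y|$.

### S1 Proof of Lemma 1 and its consequences

Omit the subscript $a$. Direct calculation gives

$$
\widehat W-W=d(1-J/\widehat\pi)+J(Y-Q)(1/\widehat\pi-1/\pi),
$$

whose conditional mean is $-\alpha d$. Since $W=Q$ when $J=0$, and $\pi/\widehat\pi-\pi=1-\pi+\alpha$,

$$
E\{(\widehat W-W)\,\mathrm{sgn}\,W\mid X\}=d\{(1-\pi)\,\mathrm{sgn}\,Q-(1-\pi+\alpha)h\}+\alpha r .
$$

The two corrections in (2) have conditional means $-\alpha\widehat r$ and $-(1-\pi+\alpha)(\mathrm{sgn}\,\widehat Q-\widehat h)d$. Add these three expressions and use

$$
|\widehat W|-|W|=(\widehat W-W)\,\mathrm{sgn}\,W+(|\widehat W|-\widehat W\,\mathrm{sgn}\,W).
$$

This proves Lemma 1. ∎

We next bound the sign terms. If $\mathrm{sgn}\,\widehat W\ne\mathrm{sgn}\,W$, then $|W|$ and $|\widehat W|$ are both at most $C\epsilon$. This is immediate for $J=0$. For $J=1$ we have $W=\{Y-(1-\pi)Q\}/\pi$, and similarly for $\widehat W$, so $Y$ must lie between $(1-\pi)Q$ and $(1-\widehat\pi)\widehat Q$. Also, since $W=Q$ with conditional probability at least $1/B$,

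$$
1\{\mathrm{sgn}\,\widehat Q\ne\mathrm{sgn}\,Q\}\le B\,\mathrm{pr}(|W|\le\epsilon\mid X). \tag{4}
$$

Hence $b(X)=|E(\widehat M-M\mid X)|+|E(\widehat G-G\mid X)|$ satisfies

$$
b(X)\le C\epsilon_\pi\epsilon_Q+C\epsilon\sum_a\{|\widehat r_a-r_a|+|\widehat h_a-h_a|+\mathrm{pr}(|W_a|\le C\epsilon\mid X)\}.
$$

By (A4), (A5) and the first-order condition $E\{l'(X^\top\beta^*)X\}=0$,

$$
b(X)\le C\epsilon,\qquad E\{b(X)|X^\top v|\}\le C\rho\|v\|,\qquad |E(\widehat\psi X^\top v)|\le C\rho\|v\|,\qquad E(\psi X)=0. \tag{5}
$$

After the modification in Section 2.2, $\phi''$ is Lipschitz on $R$ and lies between two positive constants. Thus $|\psi|$, $|\widehat\psi|$, $|l''|$, $|\widehat l''|$ and the Lipschitz constants of $l''$ and $\widehat l''$ are at most $C\Gamma$. In particular $v^\top Hv\le C\|v\|^2$, so (A3) gives $\|v\|_2\le C\|v\|$.

Moreover, $l''(z)\ge c\,l''(X^\top\beta^*)$ for all $z$, because $\Omega_\pm\ge0$. For every measurable $z(X)$ and small $\epsilon$, it follows that

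$$
E\{\widehat l''(z(X))(X^\top v)^2\}\ge c\,v^\top Hv-C\epsilon\|v\|^2\ge c'\|v\|^2. \tag{6}
$$

### S2 Mirror descent and proof of Theorem 1

Let the maps $g_i$ be independent copies of a map $g$. Suppose that, for some vector $v^\circ$, some $\Delta\ge0$ and all $v$,

$$
(v-v^\circ)^\top Eg(v)\ge c_0\|v-v^\circ\|^2-\Delta^2,\qquad E\|g(v)\|_\infty^2\le C_0(1+\|v-v^\circ\|^2). \tag{7}
$$

Take $\tau_0\le\min\{1,c_0/(8C_0)\}$. The next two lemmas adapt standard arguments to allow for the bias $\Delta$.

**Lemma 2.** *Under (7), a pass with $\tau\le\tau_0$ and $R=\|v^\circ-v_0\|_1$ satisfies*

$$
\frac1m\sum_{i=1}^mE\|v_i-v^\circ\|^2\le C\Big(\frac{R^2}{\eta m}+\tau+\Delta^2\Big),
$$

$$
\max_{i\le m+1}E\big(\|\theta_i\|_q^2+\|v_i-v^\circ\|_1^2\big)\le C\{R^2+\eta m(\tau+\Delta^2)\}.
$$

*Proof.* For $q\ge2$, the standard smoothness inequality for $\ell_q$ norms (see Dümbgen et al., 2010) states that

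$$
\Psi(\theta+x)\le\Psi(\theta)+x^\top\nabla\Psi(\theta)+(q-1)\|x\|_q^2/2 .
$$

Since $p^{1/q}\le e$, we have $\|x\|_q\le e\|x\|_\infty$ and $\|\nabla\Psi(\theta)\|_1\le e\|\theta\|_q$. Define

$$
D_i=\Psi(\theta_i)-\theta_i^\top(v^\circ-v_0)+R^2/2\ \ge\ (\|\theta_i\|_q-R)^2/2 .
$$

The smoothness inequality gives $D_{i+1}\le D_i-\eta(v_i-v^\circ)^\top g_i(v_i)+4\tau\eta\|g_i(v_i)\|_\infty^2$. The iterate $v_i$ is independent of $g_i$, so (7) yields

$$
ED_{i+1}\le ED_i-\tfrac12c_0\eta E\|v_i-v^\circ\|^2+\eta(\Delta^2+4C_0\tau).
$$

Sum over $i$ and use $D_1=R^2/2$. The first claim follows from $D_{m+1}\ge0$. The second follows from $\|\theta_i\|_q^2\le2R^2+4D_i$ and $\|v_i-v^\circ\|_1\le R+e\|\theta_i\|_q$. ∎

**Lemma 3.** *Suppose that (7) holds, $\|v^\circ\|_0\le k$ and $\|v^\circ\|\le C$. The output $\bar v$ of Algorithm 1 on $m$ observations satisfies*

$$
E\|\bar v-v^\circ\|^2+k^{-1}E\|\bar v-v^\circ\|_1^2\le C(kq/m+\Delta^2).
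$$

*Proof.* Let $a_j=E\|\bar v_j-v^\circ\|^2$, so that $a_0\le C$. Thresholding at most doubles the Euclidean distance to a $k$-sparse vector. The $\ell_1$ distance $R_j$ from $v^\circ$ to the centre of stage $j$ therefore satisfies

$$
ER_j^2\le8kE\|\bar v_{j-1}-v^\circ\|_2^2\le Cka_{j-1}.
$$

At stage $j$ we have $\eta m_j\in[Lk,2Lk]$. Lemma 2 and Jensen's inequality give $a_j\le(C/L)a_{j-1}+C(2^{-j}+\Delta^2)$. Choose $L$ so that $C/L\le1/4$. Induction then gives $a_j\le C(2^{-j}+\Delta^2)$.

The second part of Lemma 2 gives $E\|\bar v_j-v^\circ\|_1^2\le Ck(2^{-j}+\Delta^2)$, a bound that also holds for $j=0$. If $j$ is the last stage, then $m<m_1+\cdots+m_{j+1}\le Ckq2^j$. Hence $2^{-j}\le Ckq/m$. ∎

*Proof of Theorem 1.* Let $g(\beta)=\widehat l'(X^\top\beta)X$ and $v=\beta-\beta^*$. Integrating (6) along the segment from $\beta^*$ to $\beta$ and using (5),

$$
v^\top Eg(\beta)\ge c\|v\|^2-C\rho\|v\|\ge c\|v\|^2/2-C\rho^2 .
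$$

Also $\|g(\beta)\|_\infty\le C\Gamma(1+|X^\top v|)$. Thus (7) holds with $\Delta=C\rho$. Lemma 3 applies, and $q\le4\log p$. ∎

### S3 Proof of Theorem 2

Fix a fold, and let all sums run over $I_k$. With $\delta=\widehat\beta-\beta^*$,

$$
\widetilde\beta_1^{(k)}-\beta_1^*=-\frac1m\sum\widehat\psi_iX_i^\top u_i+\mathcal R,\qquad
\mathcal R=\delta_1-\frac1m\sum\{\widehat l_i'(X_i^\top\widehat\beta)-\widehat\psi_i\}X_i^\top u_i . \tag{8}
$$

Taylor's theorem gives

$$
|\widehat l_i'(X_i^\top\widehat\beta)-\widehat\psi_i-\omega_iX_i^\top\delta|\le C\Gamma_i(X_i^\top\delta)^2. \tag{9}
$$

Let $E'$ denote expectation given $\widehat\beta$, and put $\widehat H=E'(\omega XX^\top)$. By (6), $v^\top\widehat Hv\ge c\|v\|^2$.

*Option 1.* There is a subgradient $\xi$ of the $\ell_1$ norm at $u_\mu$ such that $Hu_\mu-e_1+\mu\xi=0$. Hence

$$
u_\mu^\top Hu_\mu+\mu\|u_\mu\|_1=e_1^\top u_\mu\le(Bu_\mu^\top Hu_\mu)^{1/2}. \tag{10}
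$$

It follows that $\|u_\mu\|\le B$ and $\|u_\mu\|_1\le B/\mu$.

The conditional means of $\omega$ and $l''(X^\top\beta^*)$ given $X$ differ by at most $C\min\{1,b(X)+|X^\top\delta|\}$. Hölder's inequality, (5) and (D1) give

$$
|v^\top(\widehat H-H)u_\mu|\le C\min(1,\epsilon+\|\delta\|)\|v\| .
$$

Now

$$
E'g(u)=\widehat H(u-u_\mu)+(\widehat H-H)u_\mu+\mu\{\mathrm{sgn}(u)-\xi\}.
$$

The last term has a non-negative inner product with $u-u_\mu$, by monotonicity of subgradients. Since $\mu\le1$, condition (7) holds with $v^\circ=u_\mu$ and $\Delta=C\min(1,\epsilon+\|\delta\|)$.

Here $\eta m=1/(K\tau\mu^2)$ and $R\le B/\mu$, so $R^2/(\eta m)\le C\tau$. Lemma 2 gives

$$
\frac1m\sum E'\|u_i-u_\mu\|^2\le C(\tau+\Delta^2)\le C,\qquad \frac{E'\|\theta_{m+1}\|_\infty}{\eta m}\le C(\eta m)^{-1/2}\le C\mu. \tag{11}
$$

Summing the recursion (3) shows that

$$
\Big\|\frac1m\sum(\omega_iX_iX_i^\top u_i-e_1)\Big\|_\infty\le\mu+\frac{\|\theta_{m+1}\|_\infty}{\eta m}.
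$$

Since $u_i$ is independent of observation $i$, (D1) gives $E'\{\Gamma_i(X_i^\top\delta)^2|X_i^\top u_i|\}\le C\|\delta\|^2E'\|u_i\|$. Combining these bounds with (9), we obtain $E'|\mathcal R|\le C(\mu\|\delta\|_1+\|\delta\|^2)$. By Theorem 1,

$$
E|\mathcal R|\le C\varsigma^2/\tau,\qquad \frac1m\sum E\|u_i-u_\mu\|^2\le C(\tau+\epsilon^2+\varsigma^2). \tag{12}
$$

*Option 2.* Since $0<e_1^\top u^*\le B$, condition (D2) gives $|X^\top u^*|\le C$. Therefore, by (5),

$$
|v^\top(\widehat H-H)u^*|\le CE'[\{b(X)+|X^\top\delta|\}|X^\top v|]\le C(\rho+\|\delta\|)\|v\|. \tag{13}
$$

So (7) holds with $v^\circ=u^*$ and $\Delta=C(\rho+\|\delta\|)$. Lemma 3 and Theorem 1 give

$$
E\|\widehat u-u^*\|^2\le C(s'\log p/n+\varsigma^2). \tag{14}
$$

Replacing $\widehat u$ by $u^*$ changes $\mathcal R$ by at most $CE(\|\delta\|\,\|\widehat u-u^*\|)$ in $L_1$. After this replacement, (9), (13) and $\delta_1=\delta^\top Hu^*$ bound its conditional mean by $C(\rho\|\delta\|+\|\delta\|^2)$. Its conditional standard deviation is at most $Cn^{-1/2}\|\delta\|$. Thus

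$$
E|\mathcal R|\le C\{\varsigma^2+\varsigma(s'\log p/n)^{1/2}\}. \tag{15}
$$

*The leading term.* Under either option, $m^{-1}\sum E\|u_i\|^2\le C$. Given the earlier data, $\widehat\psi_iX_i^\top u_i$ has mean at most $C\rho\|u_i\|$ in absolute value, and second moment at most $C\|u_i\|^2$. By orthogonality of martingale differences, the first term of (8) has $L_1$ norm at most $C(\rho+n^{-1/2})$. Averaging over the folds completes the proof. ∎

### S4 Proof of Theorem 3

In any split where (A5) fails, replace the nuisance estimators by the true functions. This changes the procedure with probability tending to zero, so we may assume (A5). By (12), (14) and (15),

$$
\mathcal R=o_p(n^{-1/2}),\qquad \frac1m\sum E\|u_i-u^\circ\|^2\to0 .
$$

In both cases $E|X^\top u^\circ|^3\le C$. From (2), $|\widehat\psi-\psi|\le C\Gamma f(X)$, where

$$
f=\epsilon+\sum_a\big(|\widehat r_a-r_a|+|\widehat h_a-h_a|+1\{\mathrm{sgn}\,\widehat Q_a\ne\mathrm{sgn}\,Q_a\}\big)\le C .
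$$

By the Cauchy–Schwarz inequality, (4) and (A4),

$$
E\{(\widehat\psi-\psi)X^\top u^\circ\}^2\le C\{E(f|X^\top u^\circ|)\}^{1/2}(E|X^\top u^\circ|^3)^{1/2}\le C(\epsilon+\epsilon_h+\epsilon^\gamma)^{1/2}\to0 .
$$

Hence $t_i=\widehat\psi_iX_i^\top u_i-\psi_iX_i^\top u^\circ$ satisfies $m^{-1}\sum Et_i^2\to0$. By (5), its conditional mean given the earlier data is at most $C\rho\|u_i\|$ in absolute value. Martingale orthogonality gives $m^{-1/2}\sum t_i=o_p(1)$. Insert this in (8) and average over the folds. The stated expansion follows because $u^\circ$ is deterministic.

For the variance, Theorem 1 gives $E\|\delta\|_1^2\le Cs\varsigma^2\to0$. Therefore

$$
\frac1m\sum(z_i-\widehat\psi_iX_i^\top u_i)^2\le C\|\delta\|_1^2\,\frac1m\sum\Gamma_i^2(X_i^\top u_i)^2=o_p(1).
$$

So the $z_i$ differ from the $\psi_iX_i^\top u^\circ$ by $o_p(1)$ in empirical $L_2$ norm. The latter variables are independent and centred, with bounded third moments. The weak law of large numbers gives $\widehat\sigma^2-\sigma^2=o_p(1)$, and Lyapunov's theorem gives normality.

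For the lower bound on $\sigma$, use (10), which also holds for $u^*$ with $\mu=0$. Together with the Cauchy–Schwarz inequality it gives

$$
\|u^\circ\|_2\ge e_1^\top u^\circ\ge u^{\circ\top}Hu^\circ\ge(e_1^\top Hu^\circ)^2/H_{11}\ge(1-\mu)^2/H_{11}.
$$

The right side is bounded away from zero, since $\mu\to0$ in case (a). This proves the eigenvalue criterion.

Finally, comparing the objective that defines $u_\mu$ at $u_\mu$ and at $u^*$ gives

$$
\|u_\mu-u^*\|^2\le C\mu\|u^*\|_1\le C\mu(1+\|w^*\|_0)^{1/2}.
$$

This tends to zero under the last condition of the theorem, which permits the replacement of $u_\mu$ by $u^*$. ∎

### S5 Proof of Theorem 4

The upper bound is Theorem 2(a) with $\tau=\tau_0$. For the lower bound it suffices to treat each term separately.

We use Le Cam's argument. Suppose that $\beta_1^*=\theta_0$ under $P_0$, and that $\beta_1^*=\theta$ under every law in a family. Suppose also that a mixture of the $n$-fold products of these laws is within total variation distance $1/2$ of $P_0^n$. Then every estimator errs by at least $|\theta-\theta_0|/2$ with probability at least $1/4$ under one of the laws. Moreover, a valid 95% interval contains both values with $P_0$-probability at least $0.4$.

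Under $P_0$, let $X=(1,U,Z)$. Here $U$ is uniform on $[-1,1]$, and $Z$ is an independent vector of $p-2$ independent random signs. We always take $\widehat\chi$ to be the true nuisance functions of $P_0$. With $\Lambda(z)=1/(1+e^{-z})$, the logistic loss has $l'=M\Lambda-\Omega_+$ and $l''=M\Lambda'$.

**Step 1: the term $n^{-1/2}$.** Let $V_1,V_2$ be the first two binary digits of $|U|$, coded as $\pm1$. Take

$$
\pi_a=1/2,\qquad Q_1=3(2+V_1),\qquad Q_{-1}=2+V_2,\qquad Y=Q_A .
$$

Then $W_a=Q_a\ge1$, so the scores are sign-stable. Under $P_0$ we have $\beta^*=(\theta_0,0,\ldots,0)$ with $\theta_0=\log3$, and $H$ is diagonal.

In Steps 1 and 2 we change only the law of $X$, so (A5) holds with no error. Multiplying its density by $1+cn^{-1/2}V_1$ keeps $H$ diagonal and changes $e^{\beta_1^*}$ to $3+3cn^{-1/2}/2$. The chi-squared divergence between the $n$-fold products is at most $e^{c^2}-1$. A small $c$ gives the term $n^{-1/2}$.

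**Step 2: the term $s\log p/n$.** We mix over random supports, as in Cai and Guo (2017), but tune the alternatives so that $w^*=0$ exactly. Let $S$ be a set of $s-1$ coordinates of $Z$. Put

$$
\zeta=b\sum_{j\in S}Z_j,\qquad b^2=c_1\log p/n,\qquad \mathcal E=\{|\zeta|\le1/100\}.
$$

Since $sb^2\le c_1/\log n$, Hoeffding's inequality gives $P_0(\mathcal E^c)\le2n^{-4}$ for small $c_1$. Let $P_S$ have density

$$
\frac{1_{\mathcal E}\,(1+\zeta f)}{P_0(\mathcal E)},\qquad f=\tfrac83k_1V_1+8(k_2-k_1)V_2,
$$

with respect to $P_0$. We will choose $|k_1|\le3$ and $|k_2|\le2$, so that $|\zeta f|\le1/2$ on $\mathcal E$.

Under $P_S$, the variable $\zeta$ is symmetric, and its law does not depend on $k_1,k_2$ or $S$. It satisfies $v=E\zeta^2\asymp sb^2$ and $E\zeta^4\le Cv^2$. Furthermore,

$$
E(\Omega_+\mid Z)=8(3/4+k_1\zeta),\qquad E(M\mid Z)=8(1+k_2\zeta).
$$

We claim that $\beta^*=(\theta,0,b1_S)$ and $w^*=0$, provided that

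$$
\begin{aligned}
&E\{(1+k_2\zeta)\Lambda(\theta+\zeta)\}=3/4,\\
&E\{\zeta(1+k_2\zeta)\Lambda(\theta+\zeta)\}=k_1v,\\
&E\{\zeta(1+k_2\zeta)\Lambda'(\theta+\zeta)\}=0 .
\end{aligned}\tag{16}
$$

The first equation is the first-order condition for the first coordinate. By exchangeability, the second is the first-order condition for each coordinate in $S$. The third makes the entries of the first row of $H$ indexed by $S$ vanish. The corresponding conditions for $U$ and the other $Z_j$ hold by sign symmetry. This proves the claim.

We now solve (16). For $\theta$ within $1/2$ of $\theta_0$, the third equation determines a continuous function

$$
k_2(\theta)=-\frac{E\{\zeta\Lambda'(\theta+\zeta)\}}{E\{\zeta^2\Lambda'(\theta+\zeta)\}}=-\frac{\Lambda''(\theta)}{\Lambda'(\theta)}+O(v).
$$

With this choice, the left side of the first equation equals $\Lambda(\theta)-v\Lambda''(\theta)/2+O(v^2)$, uniformly in $\theta$. Now $\Lambda(\theta_0)=3/4$ and $\Lambda''(\theta_0)=-3/32\ne0$. The intermediate value theorem gives a solution with $|\theta-\theta_0|\asymp v\asymp s\log p/n$. The second equation then gives $k_1=\Lambda'(\theta)+k_2\Lambda(\theta)+O(v)$. For large $n$, the required bounds on $k_1,k_2$ hold and $|X^\top\beta^*|\le2$.

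The density of $P_S$ is at most $3$, and it is at least $1/2$ on $\mathcal E$. Under $P_0$, the $L_2$ and $L_4$ norms of $X^\top x$ are both comparable to $\|x\|_2$. Since $P_0(\mathcal E^c)\to0$, the same is true under $P_S$. This gives (A3) and (D1).

It remains to bound the total variation distance. The law $P_S$ is within distance $2n^{-4}$ of the law with density $L_S=1+\zeta1_{\mathcal E}f$. By the Cauchy–Schwarz inequality,

$$
E_0(L_SL_{S'})\le1+Cb^2|S\cap S'|+Cn^{-2}.
$$

Let $S,S'$ be independent and uniformly distributed. The exponential moments of the hypergeometric variable $|S\cap S'|$ are at most those of the corresponding binomial variable (Hoeffding, 1963, Theorem 4). The chi-squared divergence of the mixture of the $n$-fold products of the $L_S$ from $P_0^n$ therefore satisfies

$$
1+\chi^2\le\exp\Big\{\frac Cn+\frac{s^2}{p-2}(p^{Cc_1}-1)\Big\}.
$$

Since $s^2/(p-2)\le(p-2)^{-1/3}$, the right side is as close to one as we wish for small $c_1$ and large $n$, uniformly in $p$. This gives the term $s\log p/n$.

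**Step 3: a reduction for the nuisance terms.** Let $K_+,K_-$ be laws of $(A,Y)$, and put $K_0=(K_++K_-)/2$. Under $P_0$, let $(A,Y)$ have law $K_0$ independently of $X$.

For the alternatives, keep the law of $X$ and divide the range of $|U|$ into $2n^2$ equal intervals. In each interval use $K_+$ on one half and $K_-$ on the other, in an order decided by an independent fair coin. Given that the $|U_i|$ fall in distinct intervals, the resulting mixture coincides with $P_0^n$. The total variation distance is therefore at most $1/2$.

In all our constructions, $Y=1$ in arm $-1$, and the mean $Q$ in arm $1$ is near $4$. Dropping the subscript for arm $1$, put

$$
y^*=(1-\pi)Q,\qquad N=E\{(y^*-Y)_+\mid A=1\}.
$$

Then $E\Omega_+=Q+N$ and $E\Omega_-=1+N$. Let a bar denote the average of the values under $K_+$ and $K_-$. By symmetry in $U$ and $Z$, every alternative has diagonal $H$ and $\beta^*=(\theta,0,\ldots,0)$, where

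$$
e^\theta=1+\frac{\bar Q-1}{1+\bar N}. \tag{17}
$$

The same formula holds under $P_0$ with the values $Q_0,N_0$ of $K_0$. Conditions (A1), (A3) and (D1) will hold because $Y$ is bounded, $M\ge1$ and $0<\theta<2$. It remains to choose $K_\pm$ that satisfy (A4) and (A5) and move (17).

Below, $\pi=(1\pm\alpha)/2$ under $K_\pm$ for a small number $\alpha$, and $e_\pm=\pm1/(1\pm\alpha)$. We then have

$$
\overline{\pi e}=0,\qquad \bar e=-\alpha/(1-\alpha^2).
$$

The constant $c_2$ is chosen sufficiently small.

**Step 4: the term $\epsilon_\pi\epsilon_Q$.** Take $\alpha=c_2\epsilon_\pi$. In arm $1$, let $Y\in\{3,5\}$ have mean $4+c_2\epsilon_Qe_\pm$ under $K_\pm$. Then $K_0$ has $\pi=1/2$ and $Q_0=4$. All three laws have $W_a\ge1$, $h_a=1$, $r_a=0$ and $N=0$. So the scores are sign-stable, and (A4) and (A5) hold. Since $|\bar Q-4|\asymp\epsilon_\pi\epsilon_Q$, formula (17) gives this term.

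**Step 5: the terms $\epsilon\,\epsilon_h$ and $\epsilon^{1+\gamma}$.** For small $\nu,\lambda\ge0$, let the law of $Y$ in arm $1$ put mass $\nu$ at each of $y_1=2-\lambda/2$ and $y_2=2+\lambda/2$. Its remaining mass lies on $\{0,1,7,8\}$.

Such a law is an affine function of three numbers: its mean $Q$, the mass $F$ of $\{0,1\}$, and the mass $F_1$ of $\{1\}$. The point $(Q,F,F_1)=(4,1/2,1/4)$ with $\nu=0$ gives the uniform law on $\{0,1,7,8\}$, so all nearby values define probability laws. Under $K_\pm$ take

$$
(Q,F,F_1)=(4,1/2,1/4)+e_\pm(d_1,d_2,d_3).
$$

Since $\overline{\pi e}=0$, the law $K_0$ has $\pi=1/2$ and $(Q,F,F_1)=(4,1/2,1/4)$. With sums over those $y_j$ that lie below $y^*$, the definitions give

$$
N=y^*F-F_1+\nu\sum(y^*-y_j),\qquad \frac{1-h}2=F+\nu\sum1,\qquad \frac r2=QF-F_1+\nu\sum(Q-y_j). \tag{18}
$$

We use four choices of the parameters. In the first two, $\nu=0$. The last two are needed only for $\gamma<\infty$. In them, $\nu=c_2(\lambda/2)^\gamma$, with $\lambda=c_2\epsilon_Q$ in the third row and $\lambda=c_2\epsilon_\pi$ in the fourth.

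| Term | $\alpha$ | $(d_1,d_2,d_3)$ | $\bar N-N_0$ |
|---|---|---|---|
| $\epsilon_\pi\epsilon_h$ | $c_2\epsilon_\pi$ | $(0,\ 0,\ c_2\epsilon_h)$ | $\alpha d_3/(1-\alpha^2)$ |
| $\epsilon_Q\epsilon_h$ | $0$ | $(c_2\epsilon_Q,\ c_2\epsilon_h,\ c_2\epsilon_Q/2)$ | $d_1d_2/2$ |
| $\epsilon_Q^{1+\gamma}$ | $0$ | $(2\lambda,\ -\nu,\ \lambda-2\nu)$ | $-\nu\lambda/2$ |
| $\epsilon_\pi^{1+\gamma}$ | $-\lambda/2$ | $(0,\ -\nu,\ -2\nu)$ | $\nu\lambda/2-\nu\lambda/(1-\alpha^2)$ |

In every row $\bar Q=4$, and $\pi$ and $Q$ move by at most $\epsilon_\pi$ and $\epsilon_Q$. In the first row, $h$ is unchanged and $r/2$ moves by $-d_3e_\pm$. In the second, $h$ moves by $\mp2d_2$ and $r/2$ moves by $\pm4d_2+d_1d_2$. Thus (A5) holds in these rows, and their last column follows directly from (18).

In the last two rows, $y^*=2\pm\lambda$ under $K_\pm$. The sums in (18) then have two terms under $K_+$, one under $K_0$ and none under $K_-$. The sum in $N$ contributes $\nu\lambda/2$ to $\bar N-N_0$. The part $y^*F-F_1$ contributes $-\nu\lambda$ in the third row. In the fourth row it contributes $-2\nu\bar e$, because $\overline{y^*e}=4\bar e$. This verifies the last column.

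To check (A5) in these two rows, note that the sum in $r/2$ moves by $\pm2\nu+O(\nu\lambda)$, while $QF-F_1$ moves by $\mp2\nu+O(\nu\lambda)$. Likewise, the sum in $(1-h)/2$ moves by $\pm\nu$, while $F$ moves by $\mp\nu+O(\nu\lambda)$. Hence $h$ and $r$ move by $O(\nu\lambda)$. For small $c_2$, their total movement is at most $\epsilon^{1+\gamma}\le\epsilon_h$.

Finally, $|W_a|\ge1$ except at the two atoms $y_j$, where $|W_1|\ge\lambda/2$. For $t<1$ this gives

$$
\mathrm{pr}(|W_a|\le t\mid X)\le2\nu\,1\{t\ge\lambda/2\}\le2c_2t^\gamma,
$$

so (A4) holds. By (17), $|\theta-\theta_0|\asymp|\bar N-N_0|$, which has the order shown in the first column. This completes the proof. ∎

### S6 Proof of Proposition 1

(a) Let $X=(X_1,1)$, where $X_1$ is a random sign independent of $(A,Y)$. Let $Y=1$ in arm $-1$, and let $Y$ be uniform on $\{0,1,7,8\}$ in arm $1$. Then $E\Omega_+=19/4$ and $E\Omega_-=7/4$. Hence $\beta^*=(0,\log(19/7))$ and $w^*=0$, and (C1)–(C4) hold.

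Take $\widehat\pi_a=1/2$, $\widehat Q_{-1}=1$ and $\widehat Q_1=4+n^{-1/3}X_1$. These satisfy (C5). For large $n$, the uncorrected weights obey

$$
E(\widehat\Omega_\pm\mid X)=E\Omega_\pm+n^{-1/3}X_1/4 .
$$

On each fold, the empirical loss of Liang et al. (2020) is convex and has gradient $O_p(n^{-1/3})$ at $\beta^*$. Its Hessian converges, uniformly near $\beta^*$, to a positive definite limit. Their penalties have order $n^{-1/2}$. So their estimators satisfy $\widehat\beta-\beta^*=O_p(n^{-1/3})$ and $\widehat w=o_p(1)$.

Their score on that fold is the average of

$$
\{(\widehat\Omega_++\widehat\Omega_-)\Lambda(\widehat\beta_2)-\widehat\Omega_+\}(X_1-\widehat w).
$$

The first factor has average $O_p(n^{-1/3})$, so the part involving $\widehat w$ is $o_p(n^{-1/3})$. The averages of $\widehat\Omega_\pm X_1$ equal $n^{-1/3}/4+O_p(n^{-1/2})$. Therefore $n^{1/3}S\to\{2\Lambda(\beta_2^*)-1\}/4=3/26$ in probability. Their variance estimator is $O_p(1)$, so their test statistic diverges.

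(b) We use the random-bump mixture of nonparametric testing (Ingster and Suslina, 2003). Let $X=(1,U)$ with $U$ uniform on $[-1,1]$. Let $Y=1$ in arm $-1$, and let $Y\in\{-1,1\}$ have mean $Q_1(U)$ in arm $1$. Under $P_0$ take $Q_1=0$. Under the alternatives take

$$
Q_1(u)=b\sum_{j=0}^{m-1}\xi_j\varphi(m|u|-j),\qquad m=\lceil n^{2/(4\kappa+1)}\rceil,\qquad b=cm^{-\kappa}.
$$

Here the $\xi_j$ are independent random signs, and $\varphi\ne0$ is smooth, compactly supported in $(0,1)$, and has integral zero. For small $c$ these functions lie in the unit Hölder ball.

We have $E(|W_1|\mid X)=1+|Q_1|/2-Q_1^2/2$. By symmetry, $\beta_2^*=0$ and $w^*=0$, and (C1)–(C4) hold. The first-order condition gives

$$
\tanh(\beta_1^*/2)=\frac{EG}{EM}=\frac{-1}{2+E|Q_1|/2-EQ_1^2/2}.
$$

Thus $\beta_1^*$ takes one value under all the alternatives, at a distance of order $b$ from its value under $P_0$.

The likelihood ratio of one observation is $L_\xi=1+J_1YQ_1(U)$, and

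$$
E_0(L_\xi L_{\xi'})=1+\frac{b^2\int\varphi^2}{2m}\sum_j\xi_j\xi_j' .
$$

The mixture therefore satisfies $1+\chi^2\le\exp(Cn^2b^4/m)\le\exp(Cc^4)$. For small $c$, the argument at the start of Section S5 gives a lower bound of order $b\asymp n^{-2\kappa/(4\kappa+1)}$. ∎
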